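\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{The Limits of Bounded Foresight: Memory and Forecast Errors in Large Dynamic Economies with Aggregate Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $N$-bounded foresight equilibrium of Islah and Light (2025), agents forecast the economy for $N$ periods, freeze it thereafter, and solve the problem afresh in every period. Their forecasts can therefore be wrong even inside the foresight window. We determine how far these errors can be reduced by changing the continuation rule, selecting among equilibria, varying the horizon up to $N$, and conditioning on $L$ lags of the aggregate shock and the cross-sectional distribution. We consider deterministic rules, compact economies with unique optimal actions, a two-state aggregate shock with positive transition probabilities, and the long-run average of one- and two-period errors. When the shock is a fair coin, the smallest error that can be guaranteed across these economies is of order $1/N+2^{-L/2}$. For every other such shock process we determine the order up to a factor $L+1$. The memory term remains when foresight is unlimited. The worst-case economies depend on $N$ and $L$, but we also construct a single economy, with a unique rational expectations equilibrium, in which no finite number of lags removes the errors. In particular, when the bounded foresight equilibrium is selected as a function of the current state, its errors need not vanish as $N$ grows.
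\end{abstract}

\section{Introduction}

Agents in a large economy with aggregate shocks need to predict a cross-sectional distribution that their own predictions help to determine. Tractable models of this feedback economize in two directions. They limit how far agents look ahead, and they limit how much of the past enters a forecast. Both restrictions can produce forecast errors, and it is useful to know which errors a better model could avoid.

Islah and Light (2025), responding to the critique of rational expectations in Moll (2024), limit the first direction. In their $N$-bounded foresight equilibrium ($N$-BFE), forecasts agree with agents' plans for $N$ periods and are constant afterwards. A new equilibrium is computed at each date, so plans are revised and forecasts turn out wrong. Their simulations show errors that increase over short horizons, and they argue informally that the errors must disappear as $N$ grows. They also leave the modeler considerable freedom over the continuation, and mention extrapolation from past trends as one option.

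This paper asks how much that freedom can achieve. We allow any continuation, any selection among equilibria and any horizon up to $N$. All three may be tailored to the economy and may depend on the current shock and distribution and on $L$ lags of both. We measure the long-run average error of one- and two-period forecasts. Two periods is the first horizon at which an $N$-BFE with $N\ge1$ can be wrong. For compact economies with unique optimal actions and a fair-coin aggregate shock, the best worst-case error is
\[
\mathcal E(N,L)\asymp \frac1N+2^{-L/2},
\]
with absolute constants. For a general two-state shock with positive transition probabilities, an explicit quantity $\varepsilon_L$ replaces $2^{-L/2}$, and our bounds agree up to a constant times $L+1$. The lower bound in $L$ applies to every deterministic forecasting rule with $L$ lags, whether or not it comes from a bounded foresight equilibrium.

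The obstruction is that equilibrium expectations can carry information about branches of the event tree that are never reached. Yesterday's decisions rested on those expectations, so today's forecast has to respect them, but the realized distributions do not show what they were. Looking further ahead does not recover this information. Without aggregate shocks there are no unreached branches, and one lag is enough to attain error $1/N$.

The closest earlier results are the examples of Kubler and Schmedders (2002), Santos (2002) and Kubler and Polemarchakis (2004), in which no equilibrium is recursive in the natural state variables. As in that literature, our mechanism uses multiple continuation equilibria, with the past determining which one must be played. Those examples concern exact equilibria on the natural state space. Ours excludes every finite number of lags, and we determine how large the resulting errors can be. In the positive direction, Duffie et al.\ (1994), Miao (2006) and Cao (2020) restore recursivity by adding endogenous variables, such as continuation values, to the state. Our upper bound starts from this idea and finds the cost of doing without the added variables. Kubler and Polemarchakis (2004) also obtain approximate Markov equilibria by relaxing the equilibrium conditions. Here agents optimize exactly and the distribution follows their decisions exactly, so only forecasts may be wrong.

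Truncated shock histories are used in computation by Chien, Cole and Lustig (2011) and by Azinovic-Yang and \v{Z}emli\v{c}ka (2025), who justify them by fading memory. Finite-horizon approximations of mean field equilibria are quantified by Carmona, Tangpi and Zhang (2024) under monotonicity, and by Ayd{\i}n, Ba\c{s}ar and Saldi (2025) under contraction conditions. Our upper bound assumes none of these properties, and it does not require a unique equilibrium. We are not aware of earlier matching bounds on forecast errors in terms of memory.

The next section explains the mechanism. Section \ref{sec:model} gives the model and Section \ref{sec:results} the results. Proofs are in the Appendix.

\section{Memory in an Economy with Crisis Insurance}\label{sec:example}

Suppose that each period is either normal ($z=0$) or a crisis ($z=1$). Agents choose their participation $y_t\in[0,1]$ in an insurance pool that pays if the next period is a crisis. The pool is worth more when others join, so both $y_t=0$ and $y_t=1$ can be self-fulfilling. If the next period is normal, the contract expires and leaves no trace in anyone's state.

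Agents can also take a costly side position $u_t$. It is profitable when they expect tomorrow's participation to miss a target, and aggregate holdings of it push tomorrow's participation toward that target. The target is $0$ if tomorrow is a crisis and $1-y_t$ if tomorrow is normal.

\subsection{Infinite Memory}

Under rational expectations the target is always met. If agents expected a miss, they would take positions that prevent it. Since no miss is expected, nobody pays the transaction cost, and $u_t=0$. Participation therefore alternates between $0$ and $1$ during a normal spell, while the distribution of individual states soon becomes constant.

\subsection{Bounded Memory}

Late in a long normal spell, a rule with $L$ lags sees the same data at consecutive dates. It issues the same forecast, and participation cannot alternate. The rule cannot use small side positions to mark time, because small forecast errors do not overcome the transaction cost. It must make an error of fixed size in every long spell. With fair-coin shocks, this gives an average error of order at least $2^{-L}$.

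The following heuristic explains why the worst case is larger. With $K$ pools, expectations can store the last $K$ shocks. We arrange that each of $K$ different recent histories conceals one stored shock, so the rule is confused with frequency $K2^{-L}$. The rule can instead clear the stored shocks by making a deliberate error about once every $K$ periods. The two costs are equal at $K=2^{L/2}$. The upper bound shows that no economy is worse by more than a constant factor.

\section{Model}\label{sec:model}

We use the model of Islah and Light (2025) with two aggregate states, as in both of their simulations.

\textit{Time and agents.} Dates are $t=1,2,\ldots$, and there is a unit mass of agents.

\textit{States.} Individual states lie in a metric space $X$, whose metric we take to be bounded by one. The population state $s_t\in\mathcal P(X)$ is their distribution. The aggregate state $z_t\in Z=\{0,1\}$ is a Markov chain with transition matrix $P$, whose smallest entry is $p>0$. We call $o_t=(z_t,s_t)$ the observation at date $t$. The initial observation $o_1$ is part of the description of an economy.

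\textit{Actions and dynamics.} An agent in state $x$ chooses $a\in\Gamma(x)$, a subset of a Euclidean space, and moves to $w(x,z_{t+1},a,s_t,\zeta)$. The idiosyncratic shocks $\zeta$ take values in a compact metric space, are i.i.d.\ with law $q$, and are independent of the aggregate states.

\textit{Payoff.} The period payoff is $\pi(x,z,a,s)$ and the discount factor is $\beta\in(0,1)$.

\textit{Information structure.} A \emph{forecast} at $(z,s)$ assigns a population state $\hat s(h)$ to every finite string $h$ of future shocks, with $\hat s(\emptyset)=s$. An agent who holds it maximizes expected discounted payoff, knowing $P$ and taking $\hat s(h)$ to be the population state after $h$.

Every economy in this paper satisfies the following assumption, except possibly the perturbations in Remark \ref{rem:robust}.

\begin{assumption}\label{as}
(i) $X$ is compact, $\pi$ is bounded and continuous, $w$ is continuous, and $\Gamma$ is continuous with nonempty compact values. (ii) Against every forecast, the optimal action at each individual state is unique.
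\end{assumption}

\subsection{Bounded Foresight Equilibrium}

Let $a(x)$ be the optimal current action against a forecast $\hat s$ at $(z,s)$. If the next shock is $z'$, the \emph{induced} population state is the image of $s\otimes q$ under $(x,\zeta)\mapsto w(x,z',a(x),s,\zeta)$. A forecast is \emph{consistent at $h$} if, for both $z'$, the state $\hat s(hz')$ is the one induced by the continuation forecast $\hat s(h\,\cdot)$.

\begin{definition}
A forecast is an $n$-BFE if it is consistent at every $h$ with $|h|<n$ and, for each $h$ with $|h|=n$, it takes a single value $s^C(h)$ on all proper extensions of $h$. It is a \emph{standard} $n$-BFE if $s^C(h)=\hat s(h)$. A rational expectations equilibrium is a forecast that is consistent at every $h$.
\end{definition}

The standard continuation is the one that Islah and Light simulate. We use their Theorem 1 in the following form: under Assumption \ref{as}, a standard $n$-BFE exists at every $(z,s)$ for every $n$. Directly from the definition, the continuation of an $n$-BFE after one shock is an $(n-1)$-BFE, and it is standard if the original is.

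\subsection{Forecasting Rules}

A \emph{rule} assigns a forecast $\hat s_t$ at $o_t$ to each realized history. The realized state $s_{t+1}$ is the one induced by $\hat s_t$ and $z_{t+1}$. Rules are deterministic, so $s_t$ and $\hat s_t$ are functions of $(z_1,\ldots,z_t)$.

\begin{definition}
A rule has \emph{memory $L$} if $\hat s_t$ is a time-invariant function of the window $W_t=(o_{t-L},\ldots,o_t)$, where $o_t=o_1$ for $t\le0$. It has \emph{foresight at most $N$} if each of its forecasts is an $n$-BFE for some $n\le N$, with arbitrary continuation states.
\end{definition}

No continuity or computability is required of a rule. Recomputing an $N$-BFE as a function of the current observation is a rule with memory $0$. So is any forecast built from current moments, as in Krusell and Smith (1998).

Let $d\le1$ be the $1$-Wasserstein distance on $\mathcal P(X)$. The \emph{error} of a rule is
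\[
\bar e=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Te_t,\qquad
e_t=\mathbb E\max\Big\{d\big(\hat s_t(z_{t+1}),s_{t+1}\big),\ d\big(\hat s_t(z_{t+1}z_{t+2}),s_{t+2}\big)\Big\}.
\]
For fixed $P$ and $\beta$, $N\ge1$ and $L\ge0$, define
\[
\mathcal E(N,L)=\sup_{\text{economies}}\ \inf\{\bar e:\text{ rules with memory $L$ and foresight at most $N$}\}.
\]

\section{Forecast Errors}\label{sec:results}

Fix $P$ and $\beta$. The letter $c$ denotes positive constants that depend only on $p$. All lower bounds also hold with $\liminf$ in the definition of $\bar e$. In the examples, $X$ is a subset of a Euclidean space with metric $\min\{1,\|x-x'\|_\infty\}$.

\subsection{Errors That Foresight Cannot Remove}

The first result concerns the economy of Section \ref{sec:example}.

\begin{theorem}\label{th:one}
There is an economy with three-dimensional actions and a unique rational expectations equilibrium at its initial observation in which, for every $L$, every rule with memory $L$ has
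\[
\bar e\ \ge\ \frac{p^8}{80}\,P(0,0)^L .
\]
\end{theorem}

Thus the equilibrium is not Markov of any finite order in $(z_t,s_t)$. Taking $L=0$, the errors of an $N$-BFE selected from the current observation are bounded away from zero uniformly over $N$, continuation rules and selections. The proof uses only the error in the mean of one coordinate $Y\in[0,1]$. Half the bound therefore holds for the relative error in the mean of $1+Y$, which is the type of statistic that Islah and Light report. The bound also survives small perturbations of the payoff (Remark \ref{rem:robust}).

To describe the worst case, put $P[v]=\prod_{k=1}^LP(v_{k-1},v_k)$ for $v=(v_0,\ldots,v_L)\in Z^{L+1}$, and let
\[
Q_L(D)=\max_{B\subseteq Z^{L+1},\,|B|\le D}\ \sum_{v\in B}P[v],\qquad
\varepsilon_L=\min_{D=1,2,\ldots}\Big\{\frac1D+Q_L(D)\Big\}.
\]
So $Q_L(D)$ is the total weight of the $D$ most likely windows of shocks. We call the shock a \emph{fair coin} if all entries of $P$ equal $1/2$.

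\begin{theorem}\label{th:lower}
For every $L$ there is an economy in which every rule with memory $L$ has $\bar e\ge c\,\varepsilon_L/(L+1)$. If the shock is a fair coin, there is an economy in which every such rule has $\bar e\ge c\,2^{-L/2}$.
\end{theorem}

\subsection{Errors That Memory Cannot Remove}

Freezing the forecast has a separate cost, whatever constant is used.

\begin{proposition}\label{pr:foresight}
For every $N\ge1$ there is an economy in which every rule with foresight at most $N$, even with unlimited memory, has $\bar e\ge p/N$. If $N\ge2$ and the rule issues an $N$-BFE at every date, then $\bar e=1$.
\end{proposition}

Since $1$ is the largest possible error, any nontrivial guarantee with $N\ge2$ must allow horizons shorter than $N$.

\subsection{A Matching Upper Bound}

\begin{theorem}\label{th:upper}
In every economy, for every $N\ge1$ and $L\ge0$, there is a rule with memory $L$ that issues only standard $n$-BFEs with $1\le n\le N$ and has
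\[
\bar e\ \le\ \frac1N+72\,\varepsilon_L .
\]
\end{theorem}

The bound does not depend on the state space, the payoffs or the discount factor. The rule itself depends on the economy and its initial observation, and we make no claim about the cost of computing it. The proof first shows that replanning with frequency $O(1/D)$ keeps the unobserved part of expectations within $D+3$ bits. These bits can be recovered from the window except with probability $O(Q_L(D))$. A dynamic programming argument then prevents recovery failures from feeding on one another.

\begin{corollary}\label{co}
For all $N\ge1$ and $L\ge0$,
\[
c\Big(\frac1N+\frac{\varepsilon_L}{L+1}\Big)\le\mathcal E(N,L)\le\frac1N+72\,\varepsilon_L .
\]
(i) For a fair coin, $c\,(1/N+2^{-L/2})\le\mathcal E(N,L)\le1/N+216\cdot2^{-L/2}$.

\noindent(ii) If the shock switches state with probability $p<1/2$ in each period, then $\varepsilon_L=e^{-L\chi(\alpha)+O(\log L)}$ as $L\to\infty$. Here $\chi(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$, and $\alpha$ is the unique solution in $(0,p)$ of
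\begin{equation}\label{eq:alpha}
\chi(\alpha)=\alpha\ln\frac\alpha p+(1-\alpha)\ln\frac{1-\alpha}{1-p}.
\end{equation}
\end{corollary}

With a fair coin, guaranteeing error $\epsilon$ thus takes foresight of order $1/\epsilon$ and memory $2\log_2(1/\epsilon)+O(1)$. For the aggregate shock process of Krusell and Smith (1998), $p=1/8$, which gives $\alpha\approx0.016$ and $e^{-\chi(\alpha)}\approx0.92$. Asymptotically, halving the worst-case memory term then takes between eight and nine more quarters of data. This is a statement about the shock process, and not about their calibrated economy.

\begin{remark}\label{rem:plan}
A rule that may remember its previous one-period forecast on both branches attains $\bar e\le1/N$ with no other lags (Step 1 of the proof of Theorem \ref{th:upper}). Without aggregate shocks, that forecast is the current state, so memory one attains $1/N$.
\end{remark}

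\section{Conclusion}

Worst-case forecast errors under bounded foresight have two sources. Freezing the forecast costs an amount of order $1/N$. Conditioning on $L$ lags of realized states costs an amount that decays exponentially, at a rate determined by the shock process alone. Neither resource substitutes for the other. The second cost disappears if agents carry last period's contingent forecast as a state variable.

Our examples are constructed, and they rely on strategic complementarities and on positions that can expire without a trace. The dimensions of the economies in Theorem \ref{th:lower} and Proposition \ref{pr:foresight} grow with $L$ and $N$. Calibrated models may behave much better. We have not determined the sharp rate for forecasts more than two periods ahead, or whether the factor $L+1$ is needed for general $P$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
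\item Ayd{\i}n, U., T. Ba\c{s}ar, and N. Saldi (2025): ``Approximation of Discrete-Time Infinite-Horizon Mean-Field Equilibria via Finite-Horizon Mean-Field Equilibria,'' arXiv:2509.01039.
\item Azinovic-Yang, M. and J. \v{Z}emli\v{c}ka (2025): ``Deep Learning in the Sequence Space,'' arXiv:2509.13623.
\item Cao, D. (2020): ``Recursive Equilibrium in Krusell and Smith (1998),'' \emph{Journal of Economic Theory}, 186.
\item Carmona, R., L. Tangpi, and K. Zhang (2024): ``A Probabilistic Approach to Discounted Infinite Horizon and Invariant Mean Field Games,'' arXiv:2407.03642.
\item Chien, Y., H. Cole, and H. Lustig (2011): ``A Multiplier Approach to Understanding the Macro Implications of Household Finance,'' \emph{Review of Economic Studies}, 78, 199--234.
\item de Bruijn, N. G. (1946): ``A Combinatorial Problem,'' \emph{Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen}, 49, 758--764.
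\item Duffie, D., J. Geanakoplos, A. Mas-Colell, and A. McLennan (1994): ``Stationary Markov Equilibria,'' \emph{Econometrica}, 62, 745--781.
\item Islah, B. and B. Light (2025): ``Bounded Foresight Equilibrium in Large Dynamic Economies with Heterogeneous Agents and Aggregate Shocks,'' arXiv:2502.16536.
\item Krusell, P. and A. A. Smith, Jr. (1998): ``Income and Wealth Heterogeneity in the Macroeconomy,'' \emph{Journal of Political Economy}, 106, 867--896.
\item Kubler, F. and H. Polemarchakis (2004): ``Stationary Markov Equilibria for Overlapping Generations,'' \emph{Economic Theory}, 24, 623--643.
\item Kubler, F. and K. Schmedders (2002): ``Recursive Equilibria in Economies with Incomplete Markets,'' \emph{Macroeconomic Dynamics}, 6, 284--306.
\item Li, M. and P. Vit\'anyi (2008): \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 3rd ed., Springer.
\item Miao, J. (2006): ``Competitive Equilibria of Economies with a Continuum of Consumers and Aggregate Shocks,'' \emph{Journal of Economic Theory}, 128, 274--298.
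\item Moll, B. (2024): ``The Trouble with Rational Expectations in Heterogeneous Agent Models: A Challenge for Macroeconomics,'' working paper.
\item Puterman, M. L. (1994): \emph{Markov Decision Processes}, Wiley.
\item Santos, M. S. (2002): ``On Non-existence of Markov Equilibria in Competitive-Market Economies,'' \emph{Journal of Economic Theory}, 105, 73--98.
\item Travers, N. F. and J. P. Crutchfield (2011): ``Exact Synchronization for Finite-State Sources,'' \emph{Journal of Statistical Physics}, 145, 1181--1201.
\end{list}

\appendix
\section{Appendix}

\subsection{Economies That Store Information in Expectations}

Theorems \ref{th:one} and \ref{th:lower} use the same construction. Its data are a finite set $I$ of pools, a state $r_i\in Z$ in which pool $i$ pays, and a \emph{target} $\tau_{ik}(y)$ for each $i\in I$ and $k\in Z$. Each target is one of the functions $0$, $1$, $y_j$ or $1-y_j$, for some $j\in I$. Write it as $\tau_{ik}(y)=\tau^0_{ik}+\sum_{j\in I}\tau^j_{ik}y_j$.

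An action is $(y,u)\in[0,1]^I\times[-1,1]^{I\times Z}$, and all actions are always feasible. An individual state is
\[
x=(Y,U,U',\xi,\xi',\xi'')\in[0,1]^I\times\big([-1,1]^{I\times Z}\big)^2\times Z^3 .
\]
If the next shock is $z'$, the next state is
\[
\big((y_i1\{z'=r_i\})_{i\in I},\ u,\ U,\ z',\ \xi,\ \xi'\big).
\]
So the state records the contracts that pay, the last two side positions and the last three shocks. With bars denoting means under $s$, the payoff is
\begin{align*}
\pi={}&\sum_i\Big[(3\bar U_{iz}-1)y_i-\frac{y_i^2}2+\frac{3Y_i\bar Y_i}{\beta P(\xi',\xi)}\Big]
+\sum_{i,k}\Big[20\tau^0_{ik}u_{ik}-|u_{ik}|-\frac{u_{ik}^2}2\Big]\\
&+20\sum_{i,k}\Big[\frac{U_{ik}\sum_j\tau^j_{ik}1\{\xi=r_j\}\bar Y_j}{\beta P(\xi',\xi)}
-\frac{U'_{ik}1\{\xi'=k,\ \xi=r_i\}\bar Y_i}{\beta^2P(\xi'',\xi')P(\xi',\xi)}\Big].
\end{align*}
Initially $z_1=0$, and every agent has $U\equiv-1$ and all other coordinates zero. We set $u_0\equiv-1$ accordingly.

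Against any forecast, the objective is a sum over nodes of strictly concave functions of the action at that node. Hence Assumption \ref{as} holds. Let $\hat y_{i,t}$ be the mean of $Y_i$ under $\hat s_t(r_i)$, and let $\hat y'_{ik,t}$ be its mean under $\hat s_t(k\,r_i)$. When we collect the terms that contain the date-$t$ action, the discount factors and transition probabilities cancel. What remains is
\[
\sum_i\Big[\lambda_{i,t}y_i-\frac{y_i^2}2\Big]+\sum_{i,k}\Big[20\Delta_{ik,t}u_{ik}-|u_{ik}|-\frac{u_{ik}^2}2\Big],
\]
where
\[
\lambda_{i,t}=3\hat y_{i,t}-1+3u_{iz_t,t-1},\qquad \Delta_{ik,t}=\tau_{ik}(\hat y_t)-\hat y'_{ik,t}.
\]
All agents therefore choose the same action. Writing $[\cdot]_0^1$ for truncation to $[0,1]$, it is
\begin{equation}\label{eq:br}
y_{i,t}=[\lambda_{i,t}]_0^1,\qquad u_{ik,t}=\operatorname{sign}(\Delta_{ik,t})\big[20|\Delta_{ik,t}|-1\big]_0^1 .
\end{equation}
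In particular, $y_{i,1}=0$ under every forecast.

Fix a rule and put $\eta=1/40$. Along a given shock history, call date $t$ \emph{accurate} if, on all branches, its one- and two-period forecasts of each $\bar Y_i$ differ by less than $\eta$ from the values realized on those branches. Call date $t$ \emph{good} if it and both of its possible successors are accurate, and \emph{bad} otherwise. These properties are determined by $(z_1,\ldots,z_t)$. Let $b_t$ be the probability that $t$ is bad. We have $e_t\ge p^2\eta\Pr(t\text{ inaccurate})$ and $b_t\le\Pr(t\text{ inaccurate})+p^{-1}\Pr(t+1\text{ inaccurate})$. Therefore
\begin{equation}\label{eq:bad}
\liminf_{T}\frac1T\sum_{t\le T}e_t\ \ge\ \frac{p^3}{80}\,\underline b,\qquad\text{where }\ \underline b=\liminf_T\frac1T\sum_{t\le T}b_t .
\end{equation}

\begin{lemma}\label{le:copy}
If date $t$ is good and $\tau_{ik}(y_t)\in\{0,1\}$, then $u_{ik,t}=0$, and $y_{i,t+1}=\tau_{ik}(y_t)$ on the branch $z_{t+1}=k$.
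\end{lemma}

\begin{proof}
Suppose the target is $1$. Abbreviate $u=u_{ik,t}$, $\Delta=\Delta_{ik,t}$ and $\hat y'=\hat y'_{ik,t}$. Let $y^+,\hat y^+,\lambda^+$ be the values of $y_{i,t+1},\hat y_{i,t+1},\lambda_{i,t+1}$ on the branch $k$. Accuracy gives
\[
1-\eta<\tau_{ik}(\hat y_t)\le1,\qquad|\hat y'-y^+|<\eta,\qquad|\hat y^+-y^+|<\eta .
\]
Thus $20\Delta>-1/2$, and $u\ge0$. If $\Delta\ge1/8$, then $20\Delta\ge5/2$, so $u=1$, $\lambda^+\ge2$ and $y^+=1$. This gives $\hat y'>1-\eta$ and $\Delta<\eta$, a contradiction. Hence $\Delta<1/8$, and $\hat y^+>1-3\eta-1/8=4/5$. It follows that $\lambda^+>7/5$ and $y^+=1$. Then $|20\Delta|<1/2$, so $u=0$. For target $0$, apply the symmetry $y\mapsto1-y$, $u\mapsto-u$, which sends $\lambda$ to $1-\lambda$ and $\Delta$ to $-\Delta$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{th:one}]
Take one pool and drop its index. Let $r=1$, $\tau_0(y)=1-y$ and $\tau_1(y)=0$. The process $y_1=0$, $y_{t+1}=\tau_{z_{t+1}}(y_t)$, $u_t=0$ for $t\ge1$ satisfies \eqref{eq:br} with correct forecasts, so it defines a rational expectations equilibrium. In any such equilibrium every date is good, and Lemma \ref{le:copy} forces this process by induction.

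Now fix a rule with memory $L$. Suppose that $t\ge2$, $z_t=1$ and $z_{t+1}=\cdots=z_{t+L+4}=0$. We claim that some date in $[t-1,t+L+3]$ is bad. Otherwise Lemma \ref{le:copy} gives $y_t=0$, and then $u_j=0$ and $y_{j+1}=1-y_j$ for $t\le j\le t+L+3$. At every date in $[t+3,t+L+4]$, the shock is then $0$ and every agent's state is the zero vector. Thus $W_{t+L+3}=W_{t+L+4}$, and so $y_{t+L+3}=y_{t+L+4}$. This contradicts the alternation between $0$ and $1$.

The intervals $[t-1,t+L+3]$ belonging to different occurrences of this shock pattern are disjoint. At each $t\ge2$ the pattern has probability at least $p^2P(0,0)^{L+3}\ge p^5P(0,0)^L$. Hence $\underline b\ge p^5P(0,0)^L$, and \eqref{eq:bad} completes the proof.
\end{proof}

\begin{remark}\label{rem:robust}
Add to $\pi$ any continuous function that is $1/10$-Lipschitz in each coordinate of $(Y,U,U',y,u)$. An action coordinate enters at most three period payoffs, so its marginal payoff changes by at most $3/10$. Every use of \eqref{eq:br} in Lemma \ref{le:copy} has a margin of at least $2/5$, so the lemma holds for every optimal action. The two equal windows above would still give both $\lambda>7/5$ and $\lambda<-2/5$. The error bound of Theorem \ref{th:one} therefore persists.
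\end{remark}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\textit{Step 1: The economy.} Let $B\subseteq Z^{L+1}$ be nonempty. Let $\sigma_1\cdots\sigma_K$ be a binary word such that each $v\in B$ equals $\sigma_{i-L}\cdots\sigma_i$ for some $i=i(v)$ with $L+3\le i\le K-1$. We choose $B$ and $\sigma$ in Step 4. Take
\[
I=\{1,\ldots,K\},\qquad r_i=1-\sigma_i,\qquad\tau_{1k}=k,\qquad\tau_{ik}(y)=y_{i-1}\quad(i\ge2).
\]
Fix a rule with memory $L$. By Lemma \ref{le:copy} and induction on $j$, if dates $t-j,\ldots,t-1$ are good, then $y_{j,t}=z_{t-j+1}$. If dates $t-K,\ldots,t$ are good, then also $u_t=0$.

\textit{Step 2: Two histories with the same window.} Put $M=K+L+2$ and fix $t>M$. Suppose that all dates in $[t-M,t-1]$ are good. For $0\le k\le L$, the state $s_{t-k}$ is then a point mass with $U=U'=0$, shock records $z_{t-k},z_{t-k-1},z_{t-k-2}$, and
\[
Y_j=z_{t-k-j}\,1\{z_{t-k}\ne\sigma_j\}.
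\]
Suppose also that $(z_{t-L},\ldots,z_t)=v\in B$, and let $i=i(v)$. The shock $z_{t-i}$ is older than all the shock records. It enters $Y_j$ only for $j=i-k$, and there the indicator is zero. Thus $W_t$ does not depend on $z_{t-i}$. But $y_{i+1,t}=z_{t-i}$, and the action is a function of $W_t$. Consequently, of two histories that end in $v$ and differ only at date $t-i$, at least one has a bad date in $[t-M,t-1]$.

\textit{Step 3: Counting bad dates.} Consider prefixes $h=(z_1,\ldots,z_{t-L-1})$. Let $G$ be the set of prefixes with a bad date in $[t-M,t-L-1]$. Let $G_v$ be the set of prefixes for which $hv$ has a bad date in $[t-L,t-1]$. By Step 2, each $h$ or its flip at date $t-i(v)\ge2$ lies in $G\cup G_v$. A flip changes the probability by a factor of at most $p^{-2}$. Hence
\[
\Pr(G)+\Pr(G_v)\ge\frac1{1+p^{-2}}\ge\frac{p^2}2 .
\]
Let $A_t$ be the event $(z_{t-L},\ldots,z_t)\in B$, and put $Q=\sum_{v\in B}P[v]$. Given any prefix, $v$ follows with probability at least $pP[v]$. Therefore
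\begin{equation}\label{eq:count}
\sum_{k=1}^L\Pr(t-k\text{ bad},\,A_t)\ \ge\ \sum_{v\in B}pP[v]\Pr(G_v)\ \ge\ pQ\Big(\frac{p^2}2-\sum_{k=1}^Mb_{t-k}\Big).
\end{equation}
Let $\kappa$ be an upper bound on $\sum_{k=1}^L\Pr(A_{j+k}\mid z_1,\ldots,z_j)$ over all $j>L$ and all histories. Summing \eqref{eq:count} over $M<t\le T$ gives $(\kappa+pQM)\sum_{t\le T}b_t\ge(T-M)p^3Q/2$. Thus
\begin{equation}\label{eq:rate}
\underline b\ \ge\ \frac{p^3}{2(\kappa/Q+M)} .
\end{equation}

\textit{Step 4: Choice of the word.} Let $D$ be the least positive integer with $Q_L(D)\ge1/D$. Then $\varepsilon_L\le4/D$. Indeed, $\varepsilon_L\le2$ always, and if $D>1$ then $\varepsilon_L\le1/(D-1)+Q_L(D-1)<2/(D-1)$. Let $B$ consist of $D$ words of largest weight. Obtain $\sigma$ by concatenating them and adding two letters in front and one at the end. Then $M=D(L+1)+L+5\le6D(L+1)$ and $Q\ge1/D$, and we may take $\kappa=L$. By \eqref{eq:rate}, $\underline b\ge p^3\varepsilon_L/(56(L+1))$.

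For a fair coin put $\ell=\lceil(L+1)/2\rceil$. There is a cyclic binary word of length $2^\ell$ in which every word of length $\ell$ occurs exactly once (de Bruijn, 1946). Take $2^\ell+L$ consecutive letters of its periodic extension. Let $B$ be the set of their $2^\ell$ subwords of length $L+1$, and pad as before to obtain $\sigma$. Then $Q=2^{\ell-L}\ge2^{-L/2}$ and $M=2^\ell+2L+5\le10\cdot2^{L/2}$. A word of $B$ is determined by its first $\ell$ letters, so
\[
\Pr(A_{j+k}\mid z_1,\ldots,z_j)\le2^{-\min\{k,\,L+1-\ell\}} .
\]
The sum over $k$ is at most $1+L2^{-L/2}\le3$. With $\kappa=3$, \eqref{eq:rate} gives $\underline b\ge2^{-L/2}/208$. In both cases \eqref{eq:bad} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:foresight}]
Actions are $y\in[0,1]^N$. The state $(Y,Y',\xi)\in[0,1]^N\times[0,1]^N\times Z$ moves to $(y,Y,z')$ when the next shock is $z'$. The initial observation is arbitrary. With $\bar Y_0=0$, let
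\[
\pi=-\frac12\sum_{k=1}^Ny_k^2+\beta^{-2}\sum_{k=1}^NY'_k\Big(\frac{|z-\bar\xi|}p+\bar Y_{k-1}\Big).
\]
Assumption \ref{as} holds, and the optimal action is
\[
y_{k,t}=\Big[\mathbb E_t\Big(\frac{|z_{t+2}-\bar\xi|}p+\bar Y_{k-1}\Big)\Big]_0^1,
\]
where the means are taken under $\hat s_t(z_{t+1}z_{t+2})$.

We claim that the current action in any $n$-BFE is $y_k=1\{k\ge n\}$. If $n\le1$, the two-period forecast does not depend on $z_{t+2}$. Then $\mathbb E_t|z_{t+2}-\bar\xi|\ge p$, and every $y_k$ equals one. If $n\ge2$, consistency gives $\bar\xi=z_{t+2}$, and $\bar Y$ is the current action in an $(n-1)$-BFE. The claim follows by induction.

Let the forecast at date $t$ be an $n_t$-BFE. If $n_t\le1$, the conditional expected error is at least $p$, because the realized mean of $\xi$ is $z_{t+2}$. If $n_{t+1}\ge n_t\ge2$, the two-period forecast of $\bar Y_{n_t-1}$ is $1$ and its realization is $0$, so the error is $1$. At all other dates $2\le n_t\le N$ and $n_{t+1}<n_t$, which cannot hold $N$ times in a row. Hence any $N$ consecutive terms $e_t$ sum to at least $p$. If $n_t\equiv N\ge2$, every term equals $1$.
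\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix an integer $D\ge1$. Logarithms and entropies are in base two.

\textit{Step 1: Plans.} A \emph{plan} is a tuple $\theta=(z,s,\hat s(0),\hat s(1))$, where $\hat s$ is a standard $n$-BFE at $(z,s)$ for some $1\le n\le N$. Its \emph{root} is $(z,s)$, and its next observation after $z'$ is $O(\theta,z')=(z',\hat s(z'))$. Let $n(\theta)$ be the largest such $n$, and fix a standard $n(\theta)$-BFE $F(\theta)$ that gives rise to $\theta$. For each observation $o$, fix a plan $R(o)$ with root $o$ and $n(R(o))=N$.

If $n(\theta)\ge2$, let $f(\theta,z')$ be the plan given by the continuation of $F(\theta)$ after $z'$. If $n(\theta)=1$, let $f(\theta,z')=R(O(\theta,z'))$. In both cases $f(\theta,z')$ has root $O(\theta,z')$, and $n(f(\theta,z'))\ge n(\theta)-1$.

Our rule will choose a plan $\theta_t$ with root $o_t$ and issue $F(\theta_t)$. Then $o_{t+1}=O(\theta_t,z_{t+1})$, so one-period forecasts are exact. The two-period forecast is exact whenever
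\begin{equation}\label{eq:exact}
n(\theta_t)\ge2\quad\text{and}\quad\theta_{t+1}=f(\theta_t,z_{t+1}).
\end{equation}
A rule that remembers $\theta_t$ can always follow $f$, and it then errs at most once in $N$ dates. This proves Remark \ref{rem:plan}.

\textit{Step 2: Few plans at each observation.} We weight plans by their descriptions, in the manner of algorithmic probability (Li and Vit\'anyi, 2008). Consider three maps on plans: $f(\cdot,0)$, $f(\cdot,1)$ and $\theta\mapsto R(\text{root of }\theta)$. Let $m(\theta)$ be the sum of $6^{-k}$ over all $k\ge0$ and all sequences of $k$ such maps that send $R(o_1)$ to $\theta$. The total weight is $\sum_k3^k6^{-k}=2$, and $m(R(o_1))\ge1$. Appending one map shows that
\begin{equation}\label{eq:weights}
m(f(\theta,z'))\ge\frac{m(\theta)}6,\qquad m(R(o))\ge\frac16\sum_{\theta\text{ with root }o}m(\theta).
\end{equation}
Call $o$ \emph{reachable} if $m(R(o))>0$. There are countably many reachable observations. For each of them let
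\[
\Theta(o)=\{\theta\text{ with root }o:\ m(\theta)\ge2^{-D}m(R(o))\}.
\]
This set contains $R(o)$. By \eqref{eq:weights}, it has at most $2^{D+3}$ elements, and their weights differ by a factor of at most $2^{D+3}$. If $\theta\in\Theta(o)$, then $o'=O(\theta,z')$ is reachable. Define
\[
g(\theta,z')=\begin{cases}f(\theta,z')&\text{if }f(\theta,z')\in\Theta(o'),\\ R(o')&\text{otherwise.}\end{cases}
\]

Consider any choices $\theta_t\in\Theta(o_t)$. Call date $t$ a \emph{cut} if $g(\theta_t,z_{t+1})\ne f(\theta_t,z_{t+1})$, an \emph{expiry} if $n(\theta_t)=1$, and a \emph{slip} if $\theta_{t+1}\ne g(\theta_t,z_{t+1})$. At every other date \eqref{eq:exact} holds. Let $J_T$ be the number of slips up to $T$.

By \eqref{eq:weights} and the definition of $\Theta(o)$,
\[
\log m(\theta_{t+1})-\log m(\theta_t)\ge-3+D\,1\{t\text{ is a cut}\}-(D+3)\,1\{t\text{ is a slip}\}.
\]
Since $m\le2$ and $m(\theta_1)\ge2^{-D}$, there are at most $3T/D+4J_T+2$ cuts up to $T$. Under $g$, the horizon $n$ falls by at most one per date and returns to $N$ after an expiry. So successive expiries $t<t'$ with no slip in $[t,t')$ are at least $N$ apart, and there are at most $T/N+J_T+1$ expiries. As $d\le1$,
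\begin{equation}\label{eq:slips}
\bar e\le\frac1N+\frac3D+6\limsup_T\frac{\mathbb EJ_T}T .
\end{equation}

\textit{Step 3: Recovering the plan from the window.} This step is a synchronization estimate, related to those of Travers and Crutchfield (2011) for finite-state sources. For $\theta\in\Theta(o)$ and $v\in Z^L$, follow $g$ from $\theta$ along the shocks $v$. Let $g(\theta,v)$ be the final plan and $W(\theta,v)$ the resulting window, which begins with $o$. Put $\gamma=Q_L(D+3)>0$. We claim that for each window $W$ of reachable observations, with last observation $o'$, there is a probability $\rho(\cdot\mid W)$ on $\Theta(o')$ such that
\begin{equation}\label{eq:decode}
\sum_{v\in Z^L}P[zv]\,\Big(1-\rho\big(g(\theta,v)\mid W(\theta,v)\big)\Big)\le\gamma
\end{equation}
for every reachable $o=(z,s)$ and every $\theta\in\Theta(o)$.

Fix $o$. Draw the initial plan from any prior on $\Theta(o)$, and draw the shocks as independent fair coins, whatever $P$ is. Condition on the observations up to some step. Let $\vartheta$ be the current plan, and let $S_0,S_1$ be its two one-period forecasts. Its root is known, so its entropy satisfies $H(\vartheta)=H(S_0,S_1)\le H(S_0)+H(S_1)$. The next observation reveals $S_0$ or $S_1$ according to an independent fair coin. The expected remaining entropy of $\vartheta$ is therefore
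\[
H(\vartheta)-\tfrac12\big(H(S_0)+H(S_1)\big)\le\tfrac12H(\vartheta).
\]
The next plan is a function of $\vartheta$ and the observed shock, so its entropy is no larger. After $L$ steps, the conditional entropy of the plan given the window is at most $(D+3)2^{-L}$. Any distribution $\mu$ satisfies $1-\max\mu\le-\log\max\mu\le H(\mu)$. Hence guessing the most likely plan fails with probability at most $(D+3)2^{-L}$.

This holds for every prior. Apply the minimax theorem to the finite game in which one player chooses $\theta\in\Theta(o)$ and the other chooses a guess for each window that can arise from $\Theta(o)$. We obtain a randomized guess $\rho$ with the same failure bound for every $\theta$. Windows that begin with different $o$ are distinct, so these definitions do not conflict. On the remaining windows choose $\rho$ arbitrarily. For each $\theta$, the factors $1-\rho(\cdot)$ in \eqref{eq:decode} lie in $[0,1]$ and sum to at most $D+3$. Their weighted sum is thus at most the sum of the $D+3$ largest weights, which proves \eqref{eq:decode}.

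\textit{Step 4: A rule with memory $L$.} Bound \eqref{eq:decode} concerns windows generated without slips, so it is not enough simply to act on the guess. We use an auxiliary Markov decision problem. Its states are the windows $W$ of reachable observations. If $W$ ends with $o=(z,s)$, the actions are $\theta\in\Theta(o)$. The next state $W'$ drops the oldest observation and appends $O(\theta,z')$, where $z'\sim P(z,\cdot)$. The cost is
\[
C(W,\theta)=\big[1-\rho(\theta\mid W)\big]+\mathbb E\big[1-\rho(g(\theta,z')\mid W')\big]\in[0,2].
\]
Choose a discount factor $\delta\in(0,1)$ with $2L(1-\delta)\le\gamma$. A discounted problem with countably many states, finite action sets and bounded costs has a deterministic stationary policy that is optimal among all history-dependent policies (Puterman, 1994, Section 6.2). Let $\theta^*(W)$ be such a policy, and let $V\ge0$ be the minimal discounted cost.

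From any state, one feasible policy chooses an arbitrary plan and follows $g$ forever. By \eqref{eq:decode}, each step after the first $L$ has expected cost at most $2\gamma$. Hence $V\le2L+2\gamma/(1-\delta)$, and $(1-\delta)V\le3\gamma$ everywhere.

Our rule issues $F(\theta^*(W_t))$, so it has memory $L$. Write $\theta_t=\theta^*(W_t)$ and $C_t=C(W_t,\theta_t)$. The Bellman equation gives
\[
\mathbb EC_t=\mathbb EV(W_t)-\delta\,\mathbb EV(W_{t+1})\le\mathbb EV(W_t)-\mathbb EV(W_{t+1})+3\gamma .
\]
Two distinct plans have total $\rho$-probability at most one, so
\[
1\{t\text{ is a slip}\}\le\big[1-\rho(\theta_{t+1}\mid W_{t+1})\big]+\big[1-\rho(g(\theta_t,z_{t+1})\mid W_{t+1})\big].
\]
Therefore $\mathbb EJ_T\le\sum_{t\le T+1}\mathbb EC_t\le V(W_1)+3\gamma(T+1)$. Finally, $\gamma\le Q_L(4D)\le4Q_L(D)$, and \eqref{eq:slips} yields
\[
\bar e\le\frac1N+\frac3D+72\,Q_L(D).
\]
Choosing $D$ to attain $\varepsilon_L$ completes the proof.
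\end{proof}

\begin{proof}[Proof of Corollary \ref{co}]
The general bounds follow from Theorems \ref{th:lower} and \ref{th:upper} and Proposition \ref{pr:foresight}, since the larger of two numbers is at least their average. For a fair coin, $Q_L(D)\le D2^{-L}$, and $D=\lceil2^{L/2}\rceil$ gives $\varepsilon_L\le3\cdot2^{-L/2}$. With the second part of Theorem \ref{th:lower}, this proves (i).

For (ii), the left side of \eqref{eq:alpha} increases from zero on $(0,p)$ and the right side decreases to zero, so the solution exists and is unique. The words of largest weight are those with the fewest switches. Put $D=2\sum_{j\le\alpha L}\binom Lj$. Then $Q_L(D)=2\Pr(\mathrm{Bin}(L,p)\le\alpha L)$. By Stirling's formula and \eqref{eq:alpha}, both $1/D$ and $Q_L(D)$ equal $e^{-L\chi(\alpha)+O(\log L)}$. Since $1/D$ is decreasing and $Q_L(D)$ is nondecreasing in $D$, $\varepsilon_L$ lies between the smaller of these two numbers and their sum.
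\end{proof}

\end{document}
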